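# Distributed partial state estimators that exchange only their estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant (LTI) plant, possibly in descriptor form and with inputs known only locally, observed by the nodes of an arbitrary fixed directed graph. Each node must estimate its own linear functions of the state and may transmit only a prescribed part of these estimates. For LTI local estimators without direct feedthrough of received signals, we give a necessary and sufficient existence condition. It consists of a causality condition for each node and a rank inequality for each set of nodes, and the inequalities can be checked by matroid intersection. The inequalities for sets that no arc enters are necessary for every algorithm, even a nonlinear or time-varying one, that tolerates vanishing link noise. Given causality, they are also sufficient once the nodes may send extra signals that tend to zero. For state-space plants with known input and one functional common to all nodes, the criterion is a subspace test that is in general strictly stronger than joint partial detectability.

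## 1 Introduction

A subsystem of a large plant rarely needs the whole state. It needs a few linear functions of it, such as its own coordinates, a feedback signal or a network average. Its sensors may be too poor to determine even these, so it has to rely on its neighbours. The economical arrangement is that each node estimates only what it needs and passes on only that estimate. But the nodes then feed one another with quantities that none of them may be able to verify, and it is not clear when such a network can converge.

For the full state, the existence question is well understood. Park and Martins [12] showed that detectability of each source component of the graph is the exact requirement. Wang and Morse [17] used decentralized control theory to assign the convergence rate on strongly connected graphs. Ugrinovskii [15] gave detectability conditions for the coupled error system of consensus-based observers. Yang et al. [20] and Cao and Wang [3] designed observers for unknown inputs, and Fattore et al. [6] recently obtained exact solvability conditions for discrete-time designs based on the Jordan form.

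Less is known for partial states. The centralized problem has a developed theory [2, 4, 9, 16]. Mitra and Sundaram [11] showed that the centralized conditions for an observer whose order equals the number of functionals do not carry over to networks. They gave sufficient conditions under which the nodes estimate the functional together with some measurements. Wu et al. [19] designed cooperating estimators for overlapping sets of coordinates by matrix inequalities. Most recently, Jaiswal, Berger and Tomar [8] proved that, on a balanced and strongly connected graph, all nodes can estimate a common functional if and only if the plant is jointly partially detectable.

The nodes in [8], however, estimate and exchange the whole detectable part of the state. For a jointly detectable plant this is the full state, however small the functional. To our knowledge, no necessary and sufficient condition is known for the case in which the partial estimates themselves are the messages.

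We give such a condition for systems of the form

$$
E\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu\quad(i=1,\dots,l),\qquad z=Kx, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y_i\in\mathbb R^{p_i}$ and $z\in\mathbb R^r$. The real matrices $E$ and $A$ may be rectangular. Node $i$ knows only as much of $u$ as $y_i$ reveals. We speak of the *standard case* when $E=I$ and every node also measures $u$, as in [8]. In that case, $y_i$ in the general statements stands for the pair $(C_ix+D_iu,\,u)$.

The vector $z$ lists the targets of all nodes. Node $i$ must estimate the components in an index set $O_i$, and it receives the estimates of those in a set $I_i$. Its estimator has the form

$$
\dot w_i=N_iw_i+L_iy_i+M_i\hat z_{I_i},\qquad \hat z_{O_i}=R_iw_i+J_iy_i, \tag{2}
$$

with any finite order. The contributions are as follows.

1. We characterize the existence of estimators (2) for every system (1) and all sets $O_i$, $I_i$ (Theorem 1). The obstruction is a *phantom*: a nondecaying pattern of errors that each node in a set can explain by a plant trajectory of its own. An estimator exists if and only if every node is causal and, at each frequency in the closed right half-plane, no set has more independent phantoms than incoming signals.

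2. A phantom of a set that no arc enters defeats every algorithm that tolerates vanishing link noise (Theorem 2). If there is no such phantom and the nodes are causal, an LTI estimator exists once extra signals tending to zero are allowed. In the standard case, this also decides which functionals can be estimated when each link may disclose only certain ones (Corollary 1).

3. For a common functional in the standard case, the exact condition differs from joint partial detectability by the interchange of a linear map and an intersection (Theorem 3). On a strongly connected graph with at least two nodes, the two conditions agree for all sensors and functionals precisely when each eigenvalue of $A$ in the closed right half-plane has a single Jordan block (Corollary 2).

The tools are classical. We eliminate variables as in behavioural theory [13] and use the theorems of Rado [14] and of Wang and Davison [18]. Reducing observer design to decentralized stabilization is an idea from [12, 17], and subset rank tests for fixed modes go back to Anderson and Clements [1]. The proof of Theorem 2 splices different runs of an algorithm, as in Fischer, Lynch and Merritt [7].

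Section 2 collects preliminaries. Section 3 determines what a single node can verify. Section 4 proves the main results, and Section 5 specializes them to a common functional. Section 6 gives examples, and Section 7 concludes.

We write $\partial=d/dt$, and $\mathbb C^-$ and $\overline{\mathbb C^+}$ for the open left and closed right half-planes. A rational matrix is *stable* if its finite poles lie in $\mathbb C^-$. The space $\mathbb E_\lambda$ consists of the functions $p(t)e^{\lambda t}$ with $p$ a complex vector polynomial. An index set used as a subscript selects components or rows. The statement $f\to0$ means $\operatorname{ess\,sup}_{\tau\ge t}\|f(\tau)\|\to0$ as $t\to\infty$. As in [8], $\mathcal D_{[A,C],n,\lambda}$ is the matrix with block rows $C(\lambda I-A)^k$, $0\le k<n$, and $(\lambda I-A)^n$.

## 2 Preliminaries

We use three known results.

**Proposition 1** ([10, 13]). *For every real polynomial matrix $X$ there is a unimodular $U$ with $UX=\begin{bmatrix}W\\0\end{bmatrix}$ and $W$ of full row rank. For such a $W$ and every $f\in\mathbb E_\lambda$, the equation $W(\partial)\xi=f$ has a solution $\xi\in\mathbb E_\lambda$.*

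The second statement follows from the Smith form, because a nonzero scalar polynomial in $\partial$ maps $\mathbb E_\lambda$ onto itself.

**Proposition 2** (Rado [14]). *Let $\mathcal T_1,\dots,\mathcal T_r$ be finite sets of vectors. Linearly independent vectors $t_a\in\mathcal T_a$, $a=1,\dots,r$, exist if and only if $\dim\operatorname{span}\bigcup_{a\in X}\mathcal T_a\ge|X|$ for every $X\subseteq\{1,\dots,r\}$.*

**Proposition 3** (Wang and Davison [18]). *Consider the real system $\dot\chi=\mathsf A\chi+\sum_i\mathsf B_i\eta_i$, $\epsilon_i=\mathsf C_i\chi$. Suppose that for each $\lambda\in\overline{\mathbb C^+}$ there are real matrices $\Gamma_i$ with $\lambda\notin\sigma(\mathsf A+\sum_i\mathsf B_i\Gamma_i\mathsf C_i)$. Then there are finite-dimensional LTI compensators, one from each $\epsilon_i$ to the corresponding $\eta_i$, for which the closed-loop matrix is Hurwitz.*

A solution of (1) is a locally integrable function $\xi=(x,u)$ on $[0,\infty)$ such that $Ex$ is locally absolutely continuous and the equation holds almost everywhere. Put

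$$
P(s)=\begin{bmatrix}sE-A&-B\end{bmatrix},\qquad \bar C_i=\begin{bmatrix}C_i&D_i\end{bmatrix},\qquad \bar K=\begin{bmatrix}K&0\end{bmatrix}.
$$

Then $P(\partial)\xi=0$ in the sense of distributions, $y_i=\bar C_i\xi$ and $z=\bar K\xi$. Complex solutions are understood through their real and imaginary parts.

The communication graph $\mathcal G$ is a directed graph on $\mathbf N=\{1,\dots,l\}$. The sets $O_1,\dots,O_l$ partition $\{1,\dots,r\}$ into consecutive blocks, and node $i$ is the *owner* of the components in $O_i$. The set $I_i$ is disjoint from $O_i$, and it may meet $O_j$ only if $(j,i)$ is an arc. Rows of $K$ may repeat or vanish, and a component need not be transmitted at all. For $S\subseteq\mathbf N$, define

$$
V_i=O_i\cup I_i,\qquad O_S=\bigcup_{i\in S}O_i,\qquad V_S=\bigcup_{i\in S}V_i,\qquad I_S=V_S\setminus O_S .
$$

Thus $|I_S|$ is the number of scalar signals that enter $S$. The set $S$ is *closed* if no arc of $\mathcal G$ enters it. A *source component* is a closed strongly connected component.

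Stacking (2) gives

$$
\dot w=\mathcal Fw+(L+MJ)y,\qquad \hat z=Rw+Jy,\qquad \mathcal F=N+MR. \tag{3}
$$

Here $N,L,R,J$ are block diagonal, and the $i$th block row of $M$ is $M_i$, placed in the columns $I_i$.

**Definition 1.** System (2) is a *distributed partial state estimator* for (1) if $\hat z-z\to0$ for every solution of (1) and every $w(0)$. It is *internally stable* if $\mathcal F$ is Hurwitz.

## 3 Partial state estimation at a single node

Node $i$ can compare its measurement with the estimates $\hat z_{V_i}$ that it sees. We first determine which errors escape this comparison.

**Definition 2.** Let $S\subseteq\mathbf N$ and $\lambda\in\mathbb C$. A vector $v\in\mathbb C^{V_S}$ is a *phantom* of $S$ at $\lambda$ if, for each $i\in S$, system (1) has a smooth complex solution with

$$
y_i\equiv0,\qquad z_{V_i}(t)=v_{V_i}e^{\lambda t}.
$$

Such a solution is a *witness* for node $i$. The phantoms form a subspace $\mathcal P_S(\lambda)$.

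Different nodes may use different witnesses. This is what separates the definition from partial detectability.

**Lemma 1.** *For each node $i$ there are real polynomial matrices $\Pi_i,G_i,H_i$ such that*

$$
\Pi_i\bar K_{V_i}=G_i\bar C_i+H_iP \tag{4}
$$

*and $\mathcal P_{\{i\}}(\lambda)=\ker\Pi_i(\lambda)$ for all $\lambda\in\mathbb C$. Every phantom at $\lambda$ has witnesses in $\mathbb E_\lambda$.*

*Proof.* By Proposition 1, choose a unimodular matrix with

$$
\begin{bmatrix}U_1&U_2&U_3\\-H_i&-G_i&\Pi_i\end{bmatrix}
\begin{bmatrix}P\\ \bar C_i\\ \bar K_{V_i}\end{bmatrix}
=\begin{bmatrix}W\\0\end{bmatrix},
$$

where $W$ has full row rank. The second block row is (4). A witness for $v\in\mathbb C^{V_i}$ is a solution of

$$
P(\partial)\xi=0,\qquad \bar C_i\xi=0,\qquad \bar K_{V_i}\xi=ve^{\lambda t}.
$$

By unimodularity, these equations are equivalent to

$$
W(\partial)\xi=U_3(\lambda)ve^{\lambda t},\qquad \Pi_i(\lambda)v=0 .
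$$

The first of these always has a solution in $\mathbb E_\lambda$. ∎

Pad each $\Pi_i$ with zero columns to width $r$, and let $\Pi_S$ be the stack of these matrices for $i\in S$. Its nonzero columns lie in $V_S$, so Lemma 1 gives

$$
\dim\mathcal P_S(\lambda)=|O_S|+|I_S|-\operatorname{rank}\Pi_S(\lambda). \tag{5}
$$

A second requirement is that the node must not need derivatives of its data.

**Definition 3.** Node $i$ is *causal* if there are real rational matrices $F_1,F_2,F_3$, with $F_1$ proper and $F_2$ strictly proper, such that

$$
\bar K_{O_i}=F_1\bar C_i+F_2\bar K_{I_i}+F_3P. \tag{6}
$$

No stability is required here. In the standard case every node is causal: take $F_2=0$ and $F_3=K_{O_i}(sI-A)^{-1}$, and let $F_1$ apply $F_3B$ to the measured input.

**Lemma 2.** *If node $i$ is causal, there are stable matrices $\Phi_i,Q_i,\Theta_i$, with $\Phi_i$ proper and $Q_i$ strictly proper, such that*

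$$
\bar K_{O_i}=\Phi_i\bar C_i+Q_i\bar K_{V_i}+\Theta_iP. \tag{7}
$$

*Proof.* Let $d$ be a monic common denominator of $F_1,F_2,F_3$, and put $g=d/(s+1)^{\deg d}$. Then $g(\infty)=1$. Multiply (6) by $g$ and add $(1-g)\bar K_{O_i}$ to both sides. This gives (7) with $\Phi_i=gF_1$, $Q_i=\begin{bmatrix}(1-g)I&gF_2\end{bmatrix}$ and $\Theta_i=gF_3$. ∎

The next lemma turns such identities into filters.

**Lemma 3.** *Let $\Omega$ be proper and stable, and suppose that $\Omega\begin{bmatrix}\bar C_i\\ \bar K_{V_i}\end{bmatrix}=\Theta P$ with $\Theta$ stable. Drive a realization of $\Omega$ with Hurwitz state matrix by $(y_i,z_{V_i})$. For every solution of (1) and every initial state, its output equals an exponentially decaying function almost everywhere.*

*Proof.* Let $\mathsf A$ be the state matrix, $\nu$ the input and $\epsilon$ the output. Choose a Hurwitz polynomial $d$ such that $d(sI-\mathsf A)^{-1}$ and $d\Theta$ are polynomial. Apply the first of these matrices, as a differential operator, to the state equation. This gives

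$$
d(\partial)\epsilon=(d\Omega)(\partial)\nu=(d\Theta)(\partial)P(\partial)\xi=0
$$

in the sense of distributions on $(0,\infty)$. Hence $\epsilon$ equals a classical solution of $d(\partial)\epsilon=0$ almost everywhere. ∎

## 4 Distributed partial state estimation with prescribed signals

We can now state the main result.

**Theorem 1.** *For system (1) and any sets $O_i$, $I_i$ as in Section 2, the following are equivalent.*

1. *There is a distributed partial state estimator of the form (2).*
2. *There is an internally stable one.*
3. *Every node is causal, and*

$$
\dim\mathcal P_S(\lambda)\le|I_S|\qquad\text{for all }S\subseteq\mathbf N,\ \lambda\in\overline{\mathbb C^+}. \tag{8}
$$

*By (5), condition (8) is the same as*

$$
\operatorname{rank}\Pi_S(\lambda)\ge|O_S|\qquad\text{for all }S\subseteq\mathbf N,\ \lambda\in\overline{\mathbb C^+}. \tag{9}
$$

*Proof.* Statement 2 clearly implies statement 1.

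**(1 ⇒ 3).** We proceed in three steps.

*Step 1: reduction.* Factoring out the unobservable subspace of $(N_i,R_i)$ changes no estimate. We may therefore assume that each of these pairs is observable. Choose $\Lambda_i$ such that $N_i-\Lambda_iR_i$ is Hurwitz. For the zero solution of (1) we have $\hat z\to0$ and

$$
\dot w_i=(N_i-\Lambda_iR_i)w_i+\Lambda_i\hat z_{O_i}+M_i\hat z_{I_i}.
$$

Thus $w\to0$ for every $w(0)$, and $\mathcal F$ is Hurwitz.

Now let $\lambda\in\overline{\mathbb C^+}$, and let $\xi\in\mathbb E_\lambda$ solve (1). Since $\lambda\notin\sigma(\mathcal F)$, equation (3) has a unique solution $w\in\mathbb E_\lambda$. For this solution, $\hat z-z$ lies in $\mathbb E_\lambda$ and tends to zero. Hence $\hat z=z$. We call $w$ the *tracking solution* for $\xi$.

*Step 2: the inequalities.* Let $v\in\mathcal P_S(\lambda)$ with $\lambda\in\overline{\mathbb C^+}$. For each $i\in S$, take a witness in $\mathbb E_\lambda$ and its tracking solution. In that run, node $i$ has $y_i=0$ and $\hat z_{V_i}=v_{V_i}e^{\lambda t}$.

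The function $\mu=(\partial-\lambda)w_i$ therefore satisfies $\dot\mu=N_i\mu$ and $R_i\mu=0$. Observability gives $\mu=0$. Thus $w_i=\omega_ie^{\lambda t}$ for a constant vector $\omega_i$, and

$$
(\lambda I-N_i)\omega_i=M_iv_{I_i},\qquad R_i\omega_i=v_{O_i}.
$$

The vectors $\omega_i$ come from different runs, but they all fit the same $v$. Stack them into $\omega$. Let $N_S$ and $R_S$ be the block diagonal matrices of the nodes in $S$. Let $M'$ and $M''$ be the parts of $M$ in the block rows $S$ and the columns $O_S$ and $I_S$, respectively. Then

$$
v_{O_S}=R_S\omega,\qquad Z\begin{bmatrix}\omega\\v_{I_S}\end{bmatrix}=0,\qquad
Z=\begin{bmatrix}\lambda I-N_S-M'R_S&-M''\end{bmatrix}.
$$

Up to the order of the columns, the block rows $S$ of $\lambda I-\mathcal F$ are

$$
\begin{bmatrix}\lambda I-N_S-M'R_S&-M''R'\end{bmatrix}
$$

for a submatrix $R'$ of $R$. These rows are independent, so $Z$ has full row rank and $\dim\ker Z=|I_S|$. Every phantom is the image of an element of $\ker Z$ under one fixed linear map. This proves (8).

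*Step 3: causality.* Let the columns of a polynomial matrix $\Xi$ span the right kernel of $P$ over $\mathbb R(s)$. For real $\lambda>0$, each column of $\Xi(\lambda)e^{\lambda t}$ solves (1), and its tracking solution is a constant vector times $e^{\lambda t}$. Put

$$
F_1=R_i(sI-N_i)^{-1}L_i+J_i,\qquad F_2=R_i(sI-N_i)^{-1}M_i .
$$

By (2), the rational matrix $(\bar K_{O_i}-F_1\bar C_i-F_2\bar K_{I_i})\Xi$ vanishes at every $\lambda>0$ outside $\sigma(N_i)$. It is therefore zero. A rational matrix that annihilates the kernel of $P$ has the form $F_3P$, which gives (6).

**(3 ⇒ 2).** We again use three steps.

*Step 1: the local estimators.* Take $\Phi_i,Q_i$ from Lemma 2. Choose $k$ so large that all the matrices

$$
\tilde\Pi_i=\Pi_i/(s+1)^k,\qquad \tilde G_i=G_i/(s+1)^k
$$

are strictly proper. Realize $\Phi_i,Q_i,\tilde\Pi_i,\tilde G_i$ with Hurwitz state matrices, and let node $i$ run

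$$
\hat z_{O_i}=\Phi_iy_i+Q_i\hat z_{V_i}+\eta_i,\qquad
\epsilon_i=\tilde\Pi_i\hat z_{V_i}-\tilde G_iy_i . \tag{10}
$$

Here $\eta_i$ is the output of an LTI compensator with input $\epsilon_i$, to be chosen below. Since $Q_i,\tilde\Pi_i,\tilde G_i$ are strictly proper, $\hat z_{O_i}$ equals $\Phi_i(\infty)y_i$ plus a linear function of the local state. Hence (10) has the form (2).

*Step 2: the error system.* Put $e=\hat z-z$. Split the state of each realization of $Q_i$ and $\tilde\Pi_i$ into its zero-state response to $z_{V_i}$ and a remainder, which is driven by $e_{V_i}$. Lemma 3, applied to (7) and to (4) divided by $(s+1)^k$, yields

$$
e_{O_i}=Q_ie_{V_i}+\eta_i+\delta_i,\qquad \epsilon_i=\tilde\Pi_ie_{V_i}+\delta_i',
$$

where $\delta_i$ and $\delta_i'$ decay exponentially. Collecting the remainders in $\chi$, we obtain

$$
\dot\chi=\mathsf A\chi+\mathsf Be,\qquad e=\mathsf C_1\chi+\eta+\delta,\qquad \epsilon=\mathsf C_2\chi+\delta' . \tag{11}
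$$

The matrix $\mathsf A$ is Hurwitz. The transfer matrices $Q=\mathsf C_1(sI-\mathsf A)^{-1}\mathsf B$ and $\tilde\Pi=\mathsf C_2(sI-\mathsf A)^{-1}\mathsf B$ are the padded stacks of the $Q_i$ and the $\tilde\Pi_i$.

Under a block diagonal static feedback $\eta=\Gamma\epsilon$, the characteristic polynomial of (11) is

$$
\det(sI-\mathsf A-\mathsf B\mathsf C_1-\mathsf B\Gamma\mathsf C_2)
=\det(sI-\mathsf A)\,\det\bigl(I-Q(s)-\Gamma\tilde\Pi(s)\bigr). \tag{12}
$$

*Step 3: stabilization.* Fix $\lambda\in\overline{\mathbb C^+}$. For $a\in O_i$, let $\mathcal T_a$ be the set of rows of the padded matrix $\Pi_i(\lambda)$. If $X\subseteq\{1,\dots,r\}$ and $S$ is the set of owners of its elements, then (9) gives

$$
\dim\operatorname{span}\bigcup_{a\in X}\mathcal T_a=\operatorname{rank}\Pi_S(\lambda)\ge|O_S|\ge|X| .
$$

By Proposition 2, we can select $|O_i|$ rows of each $\Pi_i(\lambda)$ so that all $r$ selected rows are independent. The selection defines a block diagonal $0$–$1$ matrix $\Gamma_0$ for which $\Gamma_0\tilde\Pi(\lambda)$ is invertible. For $\Gamma=\gamma\Gamma_0$ with $\gamma$ real and large, (12) is nonzero at $\lambda$.

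Proposition 3 now provides local compensators that make the closed loop of (11) Hurwitz. Since $\delta$ and $\delta'$ decay, $e\to0$. For the zero solution of (1), the filters driven by $y_i$ also decay, so all states tend to zero. The estimator is thus internally stable. ∎

**Remark 1.** For $l=1$, Theorem 1 asks for causality and partial detectability, in line with the centralized theory [2, 4, 9]. The new content lies in the coupling between nodes. Convergence rates follow by multiplying all signals by $e^{\alpha t}$: an estimator with $e^{\alpha t}(\hat z-z)\to0$ exists if and only if the nodes are causal and (8) holds for $\operatorname{Re}\lambda\ge-\alpha$.

We next ask how much of (8) is due to the LTI structure. Let $\Psi_i$ be an arbitrary map between locally integrable signals, and consider

$$
\hat z_{O_i}=\Psi_i\bigl(y_i,\ \hat z_{I_i}+d_i\bigr), \tag{13}
$$

where $d_i$ is noise on the links into node $i$. This covers nonlinear, time-varying, hybrid and infinite-dimensional algorithms.

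**Definition 4.** The maps $\Psi_i$ form a *robust estimator* if the following hold for every solution of (1).

- (R1) The equations (13) with $d=0$ have a solution.
- (R2) If $S$ is closed and $d_i\to0$ for $i\in S$, then every solution of the equations (13) with $i\in S$ satisfies $\hat z_{O_S}-z_{O_S}\to0$.

A closed set does not depend on the other nodes. For a well-posed network, the definition therefore says only that vanishing link noise does not destroy convergence.

Every internally stable estimator (2) is robust. Indeed, the part of $\mathcal F$ belonging to a closed set is a diagonal block of a block triangular Hurwitz matrix, so its response to vanishing noise vanishes.

A *null signal* is a zero row adjoined to $K$, owned by one node and received along arcs of $\mathcal G$. Its value may carry a residual during the transient, but it must tend to zero.

**Theorem 2.** *Consider the condition*

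$$
\mathcal P_S(\lambda)=\{0\}\qquad\text{for all closed }S\subseteq\mathbf N\text{ and all }\lambda\in\overline{\mathbb C^+}. \tag{14}
$$

1. *If a robust estimator exists, possibly after adjoining null signals, then (14) holds.*
2. *If (14) holds and every node is causal, then an internally stable estimator (2) exists after adjoining $r$ null signals on each arc.*

*Proof.* The phantoms of the enlarged problem are the original phantoms extended by zeros. So null signals do not affect (14).

For statement 1, suppose that a closed set $S$ has a nonzero phantom $v$ at $\lambda\in\overline{\mathbb C^+}$. Then $V_S=O_S$. Scale $v$ so that one entry equals $1$, and put $\zeta(t)=\operatorname{Re}(ve^{\lambda t})$. This function does not tend to zero.

For each $i\in S$, the real part of a witness solves (1) with $y_i=0$ and $z_{V_i}=\zeta_{V_i}$. Let $\hat z^{\,i}$ be a noise-free solution of (13) for this plant trajectory. It exists by (R1). By (R2) for the closed set $\mathbf N$, we have $\hat z^{\,i}_{V_i}-\zeta_{V_i}\to0$.

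Now splice these runs by setting

$$
\hat z^*_{O_i}=\hat z^{\,i}_{O_i},\qquad d_i=\hat z^{\,i}_{I_i}-\hat z^*_{I_i}\qquad(i\in S).
$$

Then $\hat z^*-\zeta\to0$, and hence $d_i\to0$. Moreover,

$$
\hat z^*_{O_i}=\Psi_i\bigl(0,\hat z^{\,i}_{I_i}\bigr)=\Psi_i\bigl(0,\hat z^*_{I_i}+d_i\bigr)\qquad(i\in S).
$$

So $\hat z^*$ solves the equations of $S$ for the zero solution of (1) under vanishing noise. It does not tend to zero, which contradicts (R2).

For statement 2, null signals preserve causality, and every phantom space still has dimension at most $r$. A set that is not closed now receives at least $r$ signals, so it satisfies (8). A closed set satisfies (8) by (14). Theorem 1 applies. ∎

It suffices to check (14) on the $l$ sets that consist of one node and all its ancestors. A phantom that is nonzero on $O_i$ restricts to a nonzero phantom of this set for node $i$.

Theorem 2 also allows the messages to be chosen. Consider the standard case. For each node $i$, let $\mathcal M_i\subseteq\mathbb R^{1\times n}$ be the subspace of functionals that it wishes to estimate. For each arc $(j,i)$, let $\mathcal M_{(j,i)}$ be the subspace of functionals that may be disclosed on it.

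A *selection* is a family of subspaces $\mathcal W_\alpha\subseteq\mathcal M_\alpha$, where $\alpha$ ranges over nodes and arcs. Their bases define the rows of $K$. Those of $\mathcal W_{(j,i)}$ are owned by $j$ and received by $i$. Those of $\mathcal W_i$ are owned by $i$ and not transmitted. The selection is *feasible* if it has a robust estimator, with null signals allowed.

**Corollary 1.** *In the standard case there is a largest feasible selection. It is found by linear algebra in at most $\sum_\alpha\dim\mathcal M_\alpha$ reduction steps. All wishes can be met by some feasible selection if and only if the largest one has $\mathcal W_i=\mathcal M_i$ for every node, and the estimator can then be taken LTI.*

*Proof.* By Theorem 2, feasibility is equivalent to (14). Every witness has $u=0$, so only $\lambda\in\sigma(A)\cap\overline{\mathbb C^+}$ matters. Independently of the bases, a phantom of a closed set is a family of real-linear maps $v_\alpha:\mathcal W_\alpha\to\mathbb C$, one for each $\alpha$ whose owner lies in the set.

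Start with $\mathcal W_\alpha=\mathcal M_\alpha$. In each step, replace every $\mathcal W_\alpha$ by the common kernel of the maps $v_\alpha$ arising from the $l$ ancestor sets and these eigenvalues. A phantom restricts to a phantom of any smaller selection, so it vanishes on every feasible smaller selection. Each feasible selection therefore survives every step. The total dimension drops until (14) holds. ∎

The disclosure limits in Corollary 1 concern the functionals to which the messages converge. We make no privacy claim about transients.

Condition (9) involves exponentially many sets and infinitely many points. The following procedure avoids both.

**Algorithm 1.** Existence test and construction of an estimator (2).

1. For each node, compute a minimal polynomial basis $\begin{bmatrix}-H_i&-G_i&\Pi_i\end{bmatrix}$ of the left kernel of the pencil in the proof of Lemma 1.
2. Test each node for causality as in Remark 2. Stop if a test fails. Otherwise form $\Phi_i$ and $Q_i$ as in Lemma 2.
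3. Use matroid intersection [5] to select $|O_i|$ rows of each $\Pi_i(0)$ so that all selected rows are independent. Stop if this is impossible.
4. Let $\Delta(s)$ be the determinant of the selected polynomial rows. Repeat the selection problem of Step 3 at each root of $\Delta$ in $\overline{\mathbb C^+}$. Stop if one of these problems has no solution.
5. Compute decentralized stabilizing compensators for (11) as in [18], and implement (10).

If the algorithm stops before Step 5, no estimator (2) exists. Indeed, by Proposition 2, condition (9) at a point is equivalent to solvability of the selection problem there. Away from the roots of $\Delta$, the selection from Step 3 already works.

The left minimal indices of the pencil in Step 1 are at most $\operatorname{rank}E\le n$, so $\deg\Delta\le rn$. Steps 3 and 4 thus solve at most $rn+1$ matroid intersection problems, each with polynomially many exact rank evaluations.

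**Remark 2.** Causality is a standard model matching problem. With $\Xi$ as in the proof of Theorem 1, it asks for a proper $F$ with

$$
\bar K_{O_i}\Xi=FY,\qquad Y=\begin{bmatrix}\bar C_i\Xi\\ s^{-1}\bar K_{I_i}\Xi\end{bmatrix}.
$$

Write $Y=U\operatorname{diag}(s^{k_1},\dots,s^{k_\rho},0)\,U'$ with $U,U'$ biproper, which is the Smith–McMillan form at infinity [10]. Such an $F$ exists exactly when column $j$ of $\bar K_{O_i}\Xi\,(U')^{-1}$ is $O(s^{k_j})$ at infinity for $j\le\rho$ and is zero for $j>\rho$.

## 5 Distributed estimation of a common functional

We return to the problem of [8]. Every node must estimate the same vector $K_0x$, with $K_0\in\mathbb R^{r_0\times n}$. It now sends only this estimate to its out-neighbours, so $K$ consists of $l$ copies of $K_0$.

Let $\mathcal Z_i(\lambda)$ be the set of $v\in\mathbb C^{r_0}$ for which (1) has a smooth complex solution with $y_i\equiv0$ and $K_0x=ve^{\lambda t}$. In the standard case, also put

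$$
\mathcal X_i(\lambda)=\ker\begin{bmatrix}\mathcal D_{[A,C_i],n,\lambda}\\ \mathcal D_{[A,K_0],n,\lambda}\,(\lambda I-A)\end{bmatrix}.
$$

**Theorem 3.** *Let $\mathcal G$ be arbitrary, and suppose that every node is causal. The following are equivalent.*

1. *There is an estimator (2) in which only the estimates of $K_0x$ are exchanged.*
2. *There is a robust estimator in which only these estimates and null signals are exchanged.*
3. *For every source component $S$ and every $\lambda\in\overline{\mathbb C^+}$, we have $\bigcap_{i\in S}\mathcal Z_i(\lambda)=\{0\}$.*

*In the standard case, causality is automatic and the equality in statement 3 reads*

$$
\bigcap_{i\in S}K_0\,\mathcal X_i(\lambda)=\{0\}. \tag{15}
$$

*By contrast, the nodes of $S$ are jointly partially detectable with respect to $K_0$ if and only if, for all $\lambda\in\overline{\mathbb C^+}$,*

$$
K_0\bigcap_{i\in S}\mathcal X_i(\lambda)=\{0\}. \tag{16}
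$$

*Proof.* A phantom of a set $S$ consists of one block $v_j\in\mathbb C^{r_0}$ for each node in $S$ and each in-neighbour of $S$. Its defining conditions are that $v_i\in\mathcal Z_i(\lambda)$ for $i\in S$, and that $v_j=v_i$ for every arc $(j,i)$ with $i\in S$.

(1 ⇒ 2). By Theorem 1 there is an internally stable estimator, and it is robust.

(2 ⇒ 3). A nonzero common element, repeated in every block, is a nonzero phantom of a closed set. Theorem 2 excludes this.

(3 ⇒ 1). Let $S$ be any set, let $\lambda\in\overline{\mathbb C^+}$, and let $v\in\mathcal P_S(\lambda)$ vanish on $I_S$. Fix $i\in S$.

If $i$ has an ancestor outside $S$, take a path from that ancestor to $i$, and let $j$ be its last node outside $S$. Then $v_i=v_j=0$. Otherwise $S$ contains all ancestors of $i$, including a source component from which $i$ can be reached. The blocks of $v$ coincide on this component, so they vanish by statement 3. Again $v_i=0$.

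Restriction to $I_S$ is therefore injective on $\mathcal P_S(\lambda)$. This gives (8), and Theorem 1 applies.

In the standard case, a witness has $u=0$. By Lemma 1 we may take it to be $x=e^{At}x_0$ with $(\lambda I-A)^nx_0=0$. Then $C_ix\equiv0$ means that $C_i(\lambda I-A)^kx_0=0$ for all $k\ge0$. Likewise, $K_0x=ve^{\lambda t}$ means that $v=K_0x_0$ and $K_0(\lambda I-A)^kx_0=0$ for all $k\ge1$. Hence $\mathcal Z_i(\lambda)=K_0\mathcal X_i(\lambda)$, which proves (15).

By the rank criterion of [8], joint partial detectability means that $K_0$ vanishes on the $A$-invariant subspace $\bigcap_{i\in S}\ker\mathcal D_{[A,C_i],n,\lambda}$ for each $\lambda\in\overline{\mathbb C^+}$. This implies (16). Conversely, suppose that $K_0x_0\ne0$ for some $x_0$ in this subspace. Take the largest $k$ with $K_0(\lambda I-A)^kx_0\ne0$. Then $(\lambda I-A)^kx_0$ lies in every $\mathcal X_i(\lambda)$, $i\in S$, and violates (16). ∎

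For $K_0=I$, conditions (15) and (16) coincide and say that each source component is detectable. This is the continuous-time form of the criterion in [12]. The next result describes the gap between the two conditions.

**Corollary 2.** *Consider the standard case with a strongly connected graph and $l\ge2$.*

1. *Fix $A$. Joint partial detectability guarantees an estimator as in Theorem 3 for all choices of $C_1,\dots,C_l,K_0$ if and only if every eigenvalue of $A$ in $\overline{\mathbb C^+}$ has geometric multiplicity one.*
2. *Let $\ker T$ be the undetectable subspace of $A$ with respect to all sensors together. Then $K_0=T$ satisfies (15).*
3. *Let $n=l$, $A=0$ and $C_ix=x_i$. If the row space of $K_0$ contains $\begin{bmatrix}1&\cdots&1\end{bmatrix}$, then a robust estimator as in Theorem 3 exists only if $\operatorname{rank}K_0=n$.*

*Proof.* 1. The spaces $\mathcal X_i(\lambda)$ are $A$-invariant subspaces of the generalized eigenspace of $\lambda$. If there is a single Jordan block, such subspaces are nested. Then (15) and (16) coincide.

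Conversely, let $q_1,q_2$ be independent left eigenvectors for some $\lambda\in\overline{\mathbb C^+}$, chosen real if $\lambda$ is real. Put

$$
C_1=\operatorname{Re}q_1,\qquad C_2=\operatorname{Re}q_2,\qquad K_0=C_1+C_2,
$$

and $C_i=0$ for $i>2$. The system is jointly partially detectable because $K_0x=C_1x+C_2x$.

On the generalized eigenspace of $\lambda$, the functionals $q_1,q_2$ are independent and $C_k=cq_k$ for $k=1,2$. Here $c=1$ if $\lambda$ is real and $c=1/2$ otherwise. In this eigenspace, choose $x_0$ with $(q_1x_0,q_2x_0)=(0,1)$ for node 1, and with $(q_1x_0,q_2x_0)=(1,0)$ for the other nodes. The solutions $e^{At}x_0$ show that $c\in\mathcal Z_i(\lambda)$ for every $i$. So (15) fails.

2. Let $\lambda\in\overline{\mathbb C^+}$, and suppose that $v=Tx^i$ with $x^i\in\mathcal X_i(\lambda)$ for every $i$. Each difference $x^1-x^i$ lies in the complexification of $\ker T$, so it is unobservable from every sensor. Hence $x^1$ is unobservable from every sensor. It also lies in the generalized eigenspace of $\lambda$, so $v=Tx^1=0$.

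3. Suppose that $K_0h=0$ and $h_j\ne0$. Let $b$ be the $j$th unit vector. Then $v=K_0b$ is nonzero, because the entries of $b$ sum to one. The constant solution $b$ is a witness for every node $i\ne j$, and $b-h/h_j$ is a witness for node $j$. So (15) fails at $\lambda=0$. ∎

Joint partial detectability says that the desired functional factors through $T$. Statement 2 therefore recovers the existence result of [8], without assuming that the graph is balanced.

Statement 3 shows that the large messages in [8] cannot always be avoided. To learn the sum of $l$ constants robustly by agreeing on one common functional, the nodes must agree on all $l$ constants. Smaller messages require that different signals track different functionals, which is the setting of Theorem 1.

## 6 Numerical Illustration

Consider two integrators $\dot x_1=u_1$, $\dot x_2=u_2$ and two nodes joined in both directions. Three variants show the three possible outcomes. In each variant both nodes are causal, since each measures the inputs that drive its target.

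**Example 1** (an LTI estimator exists). Node 1 measures $(u_1,x_2)$, and node 2 measures $(u_2,x_1)$. Node $i$ estimates and transmits $z_i=x_i$. Neither node measures its own state, and neither may report what it measures. We may take

$$
\Pi_1=\begin{bmatrix}s&0\\0&1\end{bmatrix},\qquad \Pi_2=\begin{bmatrix}1&0\\0&s\end{bmatrix}.
$$

At $\lambda=0$, each matrix has rank one and their stack has rank two. Elsewhere both are invertible. Thus (9) holds. One estimator is

$$
\begin{aligned}
\text{node 1:}\quad&\dot{\hat z}_1=u_1+x_2-\hat z_2,\\
\text{node 2:}\quad&\dot{\hat z}_2=u_2+3(\hat z_1-x_1)-8\omega,\qquad \dot\omega=-3\omega+\hat z_1-x_1 .
\end{aligned}
$$

With $e_i=\hat z_i-x_i$, the vector $(e_1,e_2,\omega)$ evolves according to the matrix

$$
\begin{bmatrix}0&-1&0\\3&0&-8\\1&0&-3\end{bmatrix},
$$

whose characteristic polynomial is $(s+1)^3$.

**Example 2** (a null signal repairs the design). Keep the same targets. Let node 1 measure only $u_1$, and let node 2 measure $(u_2,x_1,x_2)$. Now $\Pi_1=\begin{bmatrix}s&0\end{bmatrix}$ and $\Pi_2=I$.

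Condition (9) fails for $S=\{1\}$ at $\lambda=0$. So no estimator (2) exists, although node 2 measures the full state and can transmit to node 1. Condition (14) does hold, and one null signal $\hat z_3$ from node 2 suffices:

$$
\dot{\hat z}_1=u_1+\hat z_3,\qquad \hat z_2=x_2,\qquad \dot{\hat z}_3=-2\hat z_3+x_1-\hat z_1 .
$$

The error system has characteristic polynomial $(s+1)^2$.

**Example 3** (no robust estimator exists). Both nodes know $u$. Node 1 measures $x_2$, node 2 measures $x_1$, and both estimate and transmit $x_1+x_2$. The plant is jointly observable.

Suppose that the true state is zero and both estimates equal $1$. Node 1 explains this by $x=(1,0)$, and node 2 by $x=(0,1)$. This is a phantom of the whole network. By Theorem 2, no robust estimator exists, linear or otherwise, even with null signals.

## 7 Conclusion

We have determined when a network of LTI estimators (2) can recover node-dependent partial states while exchanging only prescribed estimates. The criterion applies to every fixed directed graph and allows descriptor plants and locally known inputs. Its inequalities for closed sets remain necessary for all algorithms that tolerate vanishing link noise. For a common functional, it shows exactly what is needed beyond joint partial detectability when nothing larger than the functional is exchanged.

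The construction uses a global model at the design stage, and we have not minimized its order. For node-dependent functionals, we have also not characterized what time-varying estimators can achieve without null signals when (14) holds but (8) fails.
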